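\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\renewcommand{\L}{\mathbb{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\SDP}{\textup{(SDP)}}
\newcommand{\LR}{\textup{(LRSDP$_r$)}}
\newcommand{\NS}{\textup{(NSDP$_r$)}}
\newcommand{\TN}{\textup{(T-NSDP$_r$)}}
\newcommand{\TP}{\textup{(T-NSDP$_r^P$)}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
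\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Strictness and global optimality of local optima in the triangular low-rank model for semidefinite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yamakawa, Ikegami, Fukuda and Yamashita (2021) replaced the variable of a semidefinite optimization problem by $SS^\top$, with $S$ an $n\times r$ lower triangular matrix. They obtained strict local optima when the solution is unique and has a special block structure. We replace both assumptions by genericity and strengthen the conclusion. For any $m$ constraint matrices, any $r$, and almost every right-hand side and cost, every second-order stationary point of the triangular model satisfies the second-order sufficient condition. If $r(r+3)/2>m$, all these points are globally optimal, and this bound is sharp. For an arbitrary fixed cost and regular constraints, we show that after almost every change of basis the triangular model has no local optima besides those of the Burer--Monteiro model. We also characterize strict local optimality and second-order sufficiency. Counterexamples show that our hypotheses cannot be dropped, and that one part of the 2021 theorem needs an additional hypothesis.
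\end{abstract}

\section{Introduction}
The subject of this paper is the \emph{semidefinite optimization problem}
\[
\SDP\qquad \mathop{\rm Minimize}_{X\in\S^n}\ \langle C,X\rangle\quad\text{subject to}\quad \A(X)=b,\ X\succeq O.
\]
Here $\S^n$ is the space of real symmetric matrices of order $n$, $\langle P,Q\rangle:=\tr(P^\top Q)$, and $\A(X):=(\langle A_j,X\rangle)_{j=1}^m$. The data are $C,A_1,\ldots,A_m\in\S^n$ and $b\in\R^m$.

Large instances are often solved through the substitution $X=RR^\top$, $R\in\R^{n\times r}$, of Burer and Monteiro \cite{BM03,BM05}. Boumal, Voroninski and Bandeira \cite{BVB} proved that, for regular constraints, $r(r+1)/2>m$ and almost every cost, all second-order stationary points of this model are globally optimal. Waldspurger and Waters \cite{WW} lowered the bound to $r(r+3)/2>m$ and showed that it is then sharp. Exceptional costs do exist \cite{OSV}. Because of the symmetry $R\mapsto RQ$, nonzero optima are never isolated when $r\ge2$. Recently, Ding \cite{Ding} characterized quadratic growth relative to the set of optimal factors in terms of strict complementarity.

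The continuous symmetry can be removed by taking the factor lower triangular, a device also found in \cite{BM01,GP07}. Yamakawa, Ikegami, Fukuda and Yamashita \cite{YIFY} studied the resulting model for general \SDP. Their main theorem asserts strict local optimality when the solution is unique and vanishes outside a positive definite leading block. Arranging this structure requires the range of the unknown solution. They left second-order sufficient conditions as an open problem.

The results on the Burer--Monteiro model do not pass automatically to the triangular one. A parametrization preserves local optima for all objective functions only where it is open \cite{LKB}, and the triangular one is not open everywhere. Ding and Wright \cite{DW} met a similar difficulty for symmetric square roots. In fact, triangular factors create new stationary points even for generic costs. They can also create non-strict, non-global local optima under the assumptions of \cite[Theorem~2(i)]{YIFY}, so that statement is false as written.

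We prove the following results on the triangular model.
\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, assumes only that the constraint gradients of the model are linearly independent on its feasible set. This holds for the max-cut problem, and for every $\A$ with almost every $b$. Then, for every $r$ and almost every $C$, each second-order stationary point is a strict local optimum satisfying the second-order sufficient condition. If $r(r+3)/2>m$, each is globally optimal. No block structure, uniqueness assumption or change of basis is needed.
\item Theorem~\ref{thm:basis} covers every cost. If the Burer--Monteiro model is regular, then after almost every change of basis the triangular restriction adds no local optimum, whatever $r$ is.
\item Theorems~\ref{thm:strict} and~\ref{thm:sosc} give necessary and sufficient conditions for strict local optimality and for second-order sufficiency, with no genericity or constraint qualification. The second one settles the open problem of \cite{YIFY}.
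\end{itemize}
The main difficulty lies at the matrices that have infinitely many triangular factors, where the model is not a coordinate chart of the Burer--Monteiro model modulo rotations.

Section~2 collects definitions and known results. Section~3 characterizes strict local optima. Sections~4 and~5 treat generic and arbitrary costs, respectively. Section~6 gives the counterexamples, and Section~7 concludes.

Our notation is as follows. We fix $1\le r\le n$. The vectors $e_i$ are the coordinate vectors, $[W]_{ij}$ is an entry of a matrix $W$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We put
\[
\L^{n\times r}:=\{S\in\R^{n\times r}\colon [S]_{ij}=0\text{ if }i<j\},
\]
and $\Pi$ is the orthogonal projection onto this space. Further, $\A^*(w):=\sum_j[w]_jA_j$, and $r_p$ is the largest integer $s$ with $s(s+1)/2\le p$. Thus
\begin{equation}\label{eq:rank}
r\ge r_{m+1}\quad\Longleftrightarrow\quad \frac{r(r+1)}2+r>m .
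\end{equation}
``Almost every'' refers to Lebesgue measure, and manifolds are smooth and embedded.

\section{Preliminaries}
We recall some facts on \SDP, the nonlinear models, and the geometric tools used later.

\subsection{Basic facts on SDP}
Let $\F$ be the feasible set of \SDP.

\begin{proposition}[\cite{Ba,Pa}]\label{prop:ext}
A matrix $X\in\F$ is an extreme point of $\F$ if and only if $H=O$ is the only $H\in\S^n$ with $\range H\subset\range X$ and $\A(H)=0$. Every extreme point has rank at most $r_m$.
\end{proposition}

In particular, an extreme point $X$ is the only element of $\F$ whose range lies in $\range X$. We call $(X,w)\in\F\times\R^m$ \emph{strictly complementary} if $Z:=C-\A^*(w)$ satisfies $Z\succeq O$ and $\ker Z=\range X$. In that case $\langle C,Y-X\rangle=\langle Z,Y\rangle\ge0$ for $Y\in\F$, with equality only if $\range Y\subset\range X$. Hence
\begin{equation}\label{eq:unique}
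(X,w)\text{ strictly complementary and }X\text{ extreme}\ \Longrightarrow\ X\text{ is the unique solution}.
\end{equation}

\subsection{Existing nonlinear optimization models for SDP}
Following \cite{BM03,YIFY}, we consider
\[
\begin{array}{lll}
\LR & \text{Minimize }\langle C,X\rangle & \text{subject to } X\in\F,\ \rank X\le r,\\[1mm]
\NS & \text{Minimize }\langle C,RR^\top\rangle & \text{subject to } \A(RR^\top)=b,\ R\in\R^{n\times r},\\[1mm]
\TN & \text{Minimize }\langle C,SS^\top\rangle & \text{subject to } \A(SS^\top)=b,\ S\in\L^{n\times r}.
\end{array}
\]
A matrix $R$ is a local optimum of \NS{} if and only if $RR^\top$ is one of \LR{} \cite[Proposition~2.3]{BM05}. By the QR factorization, each $R$ has an orthogonal $Q$ with $RQ\in\L^{n\times r}$. So every $X\succeq O$ of rank at most $r$ has a \emph{triangular factor}, that is, an $S\in\L^{n\times r}$ with $X=SS^\top$.

Let $S$ be feasible for \TN, let $w\in\R^m$ and $Z:=C-\A^*(w)$, and put
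\[
\T(S):=\{V\in\L^{n\times r}\colon \A(SV^\top+VS^\top)=0\}.
\]
The pair $(S,w)$ is \emph{stationary} if $\Pi(ZS)=O$. A stationary pair is \emph{second-order stationary} if $\langle Z,VV^\top\rangle\ge0$ for all $V\in\T(S)$. It satisfies the \emph{second-order sufficient condition} (SOSC) if the inequality is strict for $V\ne O$. We use the same words for $S$ when such a $w$ exists.

The \emph{linear independence constraint qualification} (LICQ) holds at $S$ if $\Pi(A_1S),\ldots,\Pi(A_mS)$ are linearly independent. For \NS, it means that $A_1R,\ldots,A_mR$ are independent. A model is \emph{regular} if LICQ holds at all its feasible points. Local optima with LICQ are second-order stationary, and SOSC implies strict local optimality \cite[Chapter~12]{NW}.

\begin{remark}\label{rem:source}
Theorem~2 of \cite{YIFY} assumes that \SDP{} has a unique solution, of the form $\left[\begin{smallmatrix}X_1&O\\O&O\end{smallmatrix}\right]$ with $X_1\succ O$ of order at most $r$. It states that $S$ is a strict local optimum of \TN{} if (i) $S$ is a local optimum and $r\ge r_{m+1}$, or (ii) $(S,w)$ is stationary with $Z\succeq O$.
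\end{remark}

\subsection{Basic facts from geometry}
We use the following properties of semialgebraic sets \cite{BCR,vdD}. Sets defined from them by first-order formulas are semialgebraic. Each is a finite disjoint union of connected semialgebraic manifolds. Semialgebraic maps do not increase dimension, and a semialgebraic family of sets of dimension at most $d'$ over a base of dimension $d$ has total dimension at most $d+d'$. The next fact is a weak form of the classical wing lemma.

\begin{proposition}\label{prop:wing}
Let $\Sigma\subset\M\subset\R^N$ be semialgebraic, and let $f$ be a polynomial such that no point of $\Sigma$ is a local minimum of $f$ on $\M$. Then $\Sigma$ is a finite union of connected semialgebraic manifolds $D$, each with a continuous $\rho\colon D\to(0,1]$ and a continuous map $\gamma\colon\{(z,t)\colon z\in D,\ 0<t<\rho(z)\}\to\M$ satisfying
\[
\|\gamma(z,t)-z\|<t,\qquad f(\gamma(z,t))<f(z).
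\]
\end{proposition}
\begin{proof}
Definable choice \cite[Chapter~6]{vdD} gives a semialgebraic $\gamma\colon\Sigma\times(0,1)\to\M$ satisfying both inequalities. Decompose its domain into cylindrical cells on which $\gamma$ is continuous \cite[Chapter~3]{vdD}. Keep the lowest cell over each base cell, and partition the base cells into connected manifolds.
\end{proof}

We also need two consequences of Sard's theorem.

\begin{proposition}[{\cite[Sections~1.7 and~2.3]{GP}}]\label{prop:sard}
Let $D\subset\R^N$ be a manifold.
\begin{itemize}
\item[\rm(a)] For almost every $c\in\R^N$, all critical points of $\langle c,\cdot\rangle$ on $D$ have a nonsingular Hessian.
\item[\rm(b)] If $\Phi\colon D\times\R^d\to\R^\ell$ is a smooth submersion, then $0$ is a regular value of $\Phi(\cdot,u)$ for almost every $u$.
\end{itemize}
\end{proposition}

\section{Strict local optima of the triangular model}
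We first identify the condition that should replace the block structure in Remark~\ref{rem:source}. We then characterize strict local optimality and SOSC.

\begin{definition}
Let $X\succeq O$ have rank $\ell\le r$, and let $k:=\min\{\ell,r-1\}$. We call $X$ \emph{well placed} if $k=0$ or its leading $k\times k$ submatrix is nonsingular.
\end{definition}

In Sections~3 and~4, $\ell$ and $k$ always have this meaning. If $S$ is a triangular factor of $X$, then $X$ is well placed exactly when $[S]_{11},\ldots,[S]_{kk}$ are nonzero.

\begin{lemma}\label{lem:fiber}
Let $S\in\L^{n\times r}$ and $X=SS^\top$.
\begin{itemize}
\item[\rm(a)] If $X$ is well placed, then the last $r-\ell$ columns of $S$ vanish, and the triangular factors of $X$ are the $2^\ell$ matrices obtained from $S$ by changing signs of columns.
\item[\rm(b)] If $X$ is well placed, $V\in\L^{n\times r}$, $\range V\subset\range S$ and $SV^\top+VS^\top=O$, then $V=O$.
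\item[\rm(c)] If $X$ is not well placed, then $S$ is not isolated among the triangular factors of $X$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The Cholesky recursion determines the first $k$ columns up to sign. The remaining columns form a matrix of rank $\ell-k$. They vanish if $\ell<r$. If $\ell=r$, a single column $v$ remains, and $vv^\top$ is determined.

(b) Write $S=[S_1\ O]$, where $S_1$ has $\ell$ independent columns, and $V=S_1M$ with $M=[M_1\ M_2]$ and $M_1$ square. The equation says that $M_1$ is skew-symmetric. The first $k$ rows of $V$ are the first $k$ rows of $M$ multiplied on the left by a nonsingular lower triangular matrix. Hence $[M]_{ij}=0$ for $i\le k$ and $j>i$. This covers all entries of $M$ above the diagonal, so $M=O$.

(c) Take $i\le k$ with $[S]_{ii}=0$. Suppose first that $Se_j\ne0$ for some $j>i$. The leading block of $S$ of order $j-1$ is singular, so some unit vector $a\in\spn\{e_1,\ldots,e_{j-1}\}$ is orthogonal to the first $j-1$ rows of $S$. If there is no such $j$, then $Se_i\ne0$ because $\ell\ge i$, and we take $j:=i+1$ and $a:=e_i$. In both cases, a rotation $Q$ of the plane $\spn\{a,e_j\}$ fixes the first $j-1$ rows of $S$ and preserves $\spn\{e_1,\ldots,e_p\}$ for $p\ge j$. Thus $SQ$ is a triangular factor of $X$. It differs from $S$ for small nonzero angles, since $Sa\ne0$ or $Se_j\neq0$.
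\end{proof}

The last part of the next proof cuts $\F$ with one more hyperplane, in the spirit of \cite[Theorem~3.4]{BM05}.

\begin{theorem}\label{thm:strict}
Let $S$ be feasible for \TN{} and $X=SS^\top$. The following are equivalent:
\begin{itemize}
\item[\rm(i)] $S$ is a strict local optimum of \TN;
\item[\rm(ii)] $X$ is well placed and is a strict local optimum of \LR.
\end{itemize}
They imply that $X$ is an extreme point of $\F$. They follow from, and for $r\ge r_{m+1}$ are equivalent to,
\begin{itemize}
\item[\rm(iii)] $X$ is well placed and is the unique solution of \SDP.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) by Lemma~\ref{lem:fiber}(a). Assume (i). Then $X$ is well placed by Lemma~\ref{lem:fiber}(c). Suppose that $X_\nu\to X$ are feasible for \LR, with $X_\nu\ne X$ and $\langle C,X_\nu\rangle\le\langle C,X\rangle$. Their triangular factors are bounded, so a subsequence converges to a triangular factor of $X$. After changing signs of columns, the limit is $S$. This contradicts (i), and (ii) follows.

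Assume (ii). If $X$ were not extreme, Proposition~\ref{prop:ext} would give $H\ne O$ such that $X\pm tH$ are feasible for \LR{} for small $t$. One of them costs no more than $X$, which is impossible.

Finally, assume (ii) and $r\ge r_{m+1}$. Let $W$ be the orthogonal projector onto $\ker X$, and put $\F_\varepsilon:=\{Y\in\F\colon\langle W,Y\rangle\le\varepsilon\}$ for $\varepsilon\ge0$. Since $X$ is extreme, $\F_0=\{X\}$. These closed convex sets have a common recession cone. Hence they are compact and shrink to $X$ as $\varepsilon\downarrow0$. Suppose that $Y\in\F\setminus\{X\}$ costs no more than $X$. For small $\varepsilon>0$, the compact set $\{Y'\in\F\colon\langle W,Y'\rangle=\varepsilon\}$ meets the segment $[X,Y]$. So it has an extreme point that costs no more than $X$. By Proposition~\ref{prop:ext} with $m+1$ constraints, this point has rank at most $r$. Letting $\varepsilon\downarrow0$ contradicts (ii).
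\end{proof}

To treat SOSC, we need triangular versions of the test directions used for \NS{} in \cite{JBAS,BVB}.

\begin{lemma}\label{lem:test}
Let $(S,w)$ be stationary, $X=SS^\top$ and $Z=C-\A^*(w)$.
\begin{itemize}
\item[\rm(a)] We have $S^\top ZS=O$. If $X$ is well placed, then $ZS=O$.
\item[\rm(b)] Let $X$ be well placed. Suppose that $\ell<r$, or that $r\ge r_{m+1}$ and $X$ is extreme. Then for each $z\notin\range X$ there are $V\in\T(S)\setminus\{O\}$ and $q\in\R^r\setminus\{0\}$ with $\langle Z,VV^\top\rangle=\|q\|^2z^\top Zz$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The matrix $G:=ZS$ is strictly upper triangular. So $S^\top G$ is both strictly upper triangular and symmetric, and it vanishes. Let $X$ be well placed. For $j>\ell$, $Ge_j=0$ because $Se_j=0$. For $j\le\ell$, the vector $Ge_j$ is supported on the first $j-1\le k$ coordinates. The first $k$ rows of $S$ are independent, so $S^\top Ge_j=0$ gives $Ge_j=0$.

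(b) Choose $z'\in z+\range S$ whose first $k$ entries vanish. If $\ell<r$, take $q:=e_{\ell+1}$ and $V:=z'q^\top$. Then $V\in\L^{n\times r}$ and $SV^\top=O$. If $\ell=r$, consider
\[
V=SM+z'q^\top\in\L^{n\times r},\qquad (M,q)\in\L^{r\times r}\times\R^r .
\]
By \eqref{eq:rank}, some $(M,q)\ne(O,0)$ gives $V\in\T(S)$. If $q=0$, Proposition~\ref{prop:ext} yields $M+M^\top=O$ and hence $M=O$. So $q\ne0$. In both cases $V\ne O$ because $z'\notin\range S$, and the identity follows from $ZS=O$.
\end{proof}

\begin{theorem}\label{thm:sosc}
Let $S$ be feasible for \TN, $X=SS^\top$ and $w\in\R^m$. If $X$ is well placed, $X$ is the unique solution of \SDP, and $(X,w)$ is strictly complementary, then $(S,w)$ satisfies SOSC. The converse holds if $r>\rank X$ or $r\ge r_{m+1}$.
\end{theorem}
\begin{proof}
Under the three conditions, $ZS=O$ and $Z\succeq O$, so $(S,w)$ is second-order stationary. Let $V\in\T(S)$ satisfy $\langle Z,VV^\top\rangle=0$. Then $\range V\subset\ker Z=\range S$. A unique solution is extreme, so Proposition~\ref{prop:ext} gives $SV^\top+VS^\top=O$. By Lemma~\ref{lem:fiber}(b), $V=O$.

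Conversely, SOSC and Theorem~\ref{thm:strict} show that $X$ is well placed and extreme. Lemma~\ref{lem:test} gives $ZX=O$ and $z^\top Zz>0$ for all $z\notin\range X$. Thus $(X,w)$ is strictly complementary, and \eqref{eq:unique} applies.
\end{proof}

\begin{remark}
The block structure of Remark~\ref{rem:source} implies that the solution is well placed, so Theorem~\ref{thm:strict} contains case (ii) of that remark. For \NS, the corresponding link between strict complementarity and quadratic growth at optimal factors is \cite[Theorem~3.1]{Ding}. The converse in Theorem~\ref{thm:sosc} does not assume that $X$ is optimal.
\end{remark}

\section{The triangular model with a generic cost}
We now show that, for almost every cost, second-order stationarity already implies SOSC. The essential step is to exclude matrices that are not well placed. First-order conditions cannot do this. For example, let $n=r=2$ with the single constraint $\tr X=1$. Then $S=e_2e_2^\top$ is stationary for every $C$, with $w=[C]_{22}$ and $ZS=[C]_{12}e_1e_2^\top$.

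We use the matrix algebra
\[
\B:=\{B\in\R^{n\times n}\colon [B]_{ij}=0\text{ if }i<\min\{j,r\}\}.
\]
It contains all lower triangular matrices, and $BV\in\L^{n\times r}$ for $B\in\B$ and $V\in\L^{n\times r}$. Its orthogonal complement $\B^\perp$ consists of the matrices supported on the positions $i<\min\{j,r\}$. For $X\in\S^n$, the subspaces
\[
T_X:=\{BX+XB^\top\colon B\in\B\},\qquad N_X:=\{Z\in\S^n\colon ZX\in\B^\perp\}
\]
are orthogonal complements in $\S^n$, because $\langle Z,BX+XB^\top\rangle=2\langle ZX,B\rangle$. We also put
\[
N_X^0:=\{Z\in N_X\colon [ZX]_{ij}=0\text{ if }i+1=\min\{j,r\}\}.
\]

\begin{lemma}\label{lem:trans}
If \TN{} is regular, then $\A(T_X)=\R^m$ for every $X$ feasible for \LR.
\end{lemma}
\begin{proof}
Let $Y=\A^*(y)\in N_X$. We must show that $y=0$. By regularity, it suffices to find a triangular factor $S$ of $X$ with $\Pi(YS)=O$.

Write $X=RR^\top$ with $R\in\R^{n\times r}$. Let $t_i,g_i\in\R^r$ be the rows of $R$ and $YR$, so that $[YX]_{ij}=\langle g_i,t_j\rangle$. For $i\ge r$, the vector $g_i$ lies in the span of the $t_j$ and is orthogonal to all of them, so $g_i=0$. For $i<r$, it is orthogonal to $t_1,\ldots,t_i$. Hence the subspaces $W_i:=\{g_i,\ldots,g_{r-1}\}^\perp$, $1\le i\le r$, increase with $i$ and satisfy $t_i\in W_i$ and $\dim W_i\ge i$. Starting from $F_0:=\{0\}$, we can therefore choose subspaces $F_i$ with
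\[
F_{i-1}+\R t_i\subset F_i\subset W_i,\qquad \dim F_i=i\qquad(i=1,\ldots,r).
\]
Let $Q$ be an orthogonal matrix whose first $i$ columns span $F_i$ for each $i$, and let $S:=RQ$. Then $t_i\in F_i$ gives $S\in\L^{n\times r}$, and $g_i\perp F_i$ gives $\Pi(YS)=O$.
\end{proof}

The next lemma is the key step. It turns the second-order inequality into linear equations on $Z$ that depend on $X$ but not on its factor.

\begin{lemma}\label{lem:key}
Let \TN{} be regular, let $(S,w)$ be second-order stationary, and let $X=SS^\top$. Then $Z=C-\A^*(w)$ belongs to $N_X^0$.
\end{lemma}
\begin{proof}
The matrix $G:=ZS$ is orthogonal to $\L^{n\times r}$. For $B\in\B$ we get $\langle ZX,B\rangle=\langle G,BS\rangle=0$, so $Z\in N_X$. If $i+1=\min\{j,r\}$, then
\[
[ZX]_{ij}=\sum_{i<p\le\min\{j,r\}}[G]_{ip}[S]_{jp}=[G]_{i,i+1}[S]_{j,i+1}.
\]
It thus suffices to show that $[G]_{i,i+1}=0$ for all $i<r$.

Suppose that $[G]_{i,i+1}\ne0$. Lemma~\ref{lem:test}(a) gives $0=[S^\top G]_{i,i+1}=[S]_{ii}[G]_{i,i+1}$, so $[S]_{ii}=0$. Put
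\[
\Omega:=e_ie_{i+1}^\top-e_{i+1}e_i^\top\in\R^{r\times r},\qquad W:=S\Omega.
\]
Then $W\in\L^{n\times r}$ because $[S]_{ii}=0$, and $SW^\top+WS^\top=O$. So $W\in\T(S)$. Moreover, $\langle Z,WW^\top\rangle=0$ because $S^\top ZS=O$. The quadratic form is positive semidefinite on $\T(S)$, so $W$ lies in its kernel:
\begin{equation}\label{eq:kernel}
\langle G\Omega,V\rangle=\langle ZW,V\rangle=0\qquad\text{for all }V\in\T(S).
\end{equation}
Let $E:=e_ie_i^\top\in\L^{n\times r}$. By Lemma~\ref{lem:trans}, some $B\in\B$ satisfies $\A(BX+XB^\top)=\A(SE^\top+ES^\top)$. Then $V:=E-BS\in\T(S)$. Since $BW\in\L^{n\times r}$,
\[
\langle G\Omega,V\rangle=[G\Omega]_{ii}+\langle G,BW\rangle=-[G]_{i,i+1}\ne0,
\]
which contradicts \eqref{eq:kernel}.
\end{proof}

\begin{lemma}\label{lem:proper}
If $X\succeq O$ has rank at most $r$ and is not well placed, then $N_X^0\ne N_X$.
\end{lemma}
\begin{proof}
Write $X=RR^\top$, and let $t_1,\ldots,t_n$ be the rows of $R$. Some $p\le k$ satisfies $t_p\in F:=\spn\{t_1,\ldots,t_{p-1}\}$. As $\dim F<\ell$, there is a first index $j>p$ with $t_j\notin F$. Put $i:=\min\{j,r\}-1$. Then $i\ge p$ and $t_1,\ldots,t_i\in F$.

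The row $t_i$ is a combination of earlier rows. So some $a\in\ker X$ is supported on the first $i$ coordinates and has $[a]_i=1$. Choose $c$ with $R^\top c\perp F$ and $\langle R^\top c,t_j\rangle=1$. Then the first $i$ entries of $Xc$ vanish, and $[Xc]_j=1$. For $Z:=ac^\top+ca^\top$ we obtain $ZX=a(Xc)^\top\in\B^\perp$ and $[ZX]_{ij}=1$.
\end{proof}

We can now prove the main result. Its dimension count follows the pattern of \cite{AHO,BVB}; Lemmas~\ref{lem:trans}--\ref{lem:proper} make the count apply where $X$ is not well placed.

\begin{theorem}\label{thm:main}
Let $1\le r\le n$, and let $\A$ and $b$ be such that \TN{} is regular. Then the following hold for almost every $C\in\S^n$.
\begin{itemize}
\item[\rm(a)] Every second-order stationary point $S$ of \TN, and in particular every local optimum, satisfies SOSC. Hence $S$ is a strict local optimum, and $SS^\top$ is well placed and is a strict local optimum of \LR.
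\item[\rm(b)] If $r\ge r_{m+1}$, then every such $SS^\top$ solves \SDP. If moreover \SDP{} has a solution $X^*$, then it is unique, and the second-order stationary points are exactly the $2^{\rank X^*}$ triangular factors of $X^*$.
\end{itemize}
\end{theorem}
\begin{proof}
We first partition the positive semidefinite matrices of rank at most $r$ into finitely many semialgebraic manifolds, which we call strata. For $0\le\ell\le r$, let $\U_\ell$ be the set of well placed matrices of rank $\ell$. It is open in the manifold of positive semidefinite matrices of rank $\ell$. So it has dimension $n\ell-\ell(\ell-1)/2$, its normal space at $X$ is $\{Z\in\S^n\colon ZX=O\}$, and its tangent space contains $T_X$.

The group of nonsingular $B\in\B$ acts by $X\mapsto BXB^\top$. The action preserves the rank of $X$ and the ranks of its leading blocks of order less than $r$. Hence the matrices that are not well placed form a union of orbits, and these orbits are the remaining strata. By the $LDL^\top$ factorization, each orbit contains a diagonal matrix with entries in $\{0,1\}$, so there are finitely many. An orbit is semialgebraic and homogeneous, hence a manifold. Its tangent and normal spaces at $X$ are $T_X$ and $N_X$.

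By Lemma~\ref{lem:trans}, $\A$ restricted to a stratum $\U$ is a submersion at each point of $\U\cap\F$. So $\U\cap\F$ is empty or a manifold of dimension $\dim\U-m$.

Next, we define the exceptional costs. For $X$ in a stratum $\U$, let
\[
\mathcal{E}_X:=\begin{cases}\{Z\in\S^n\colon ZX=O,\ \rank Z<n-\ell\}&\text{if }\U=\U_\ell,\\ N_X^0&\text{otherwise.}\end{cases}
\]
This set has smaller dimension than the normal space of $\U$. In the first case it is the zero set of a determinant on a copy of $\S^{n-\ell}$, and in the second case Lemma~\ref{lem:proper} applies. Therefore the semialgebraic set
\[
\{Z+\A^*(w)\colon X\in\U\cap\F,\ Z\in\mathcal{E}_X,\ w\in\R^m\}
\]
has dimension at most
\[
(\dim\U-m)+(\dim\S^n-\dim\U-1)+m=\dim\S^n-1 .
\]
We discard these finitely many null sets. By Proposition~\ref{prop:sard}(a), we may also assume that all critical points of $\langle C,\cdot\rangle$ on each $\U_\ell\cap\F$ have a nonsingular Hessian.

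Now let $(S,w)$ be second-order stationary, $X=SS^\top$ and $Z=C-\A^*(w)$. By the choice of $C$, we have $Z\notin\mathcal{E}_X$. Lemma~\ref{lem:key} then shows that $X$ is well placed. Lemma~\ref{lem:test}(a) gives $ZX=O$, and so $\rank Z=n-\ell$. In particular, $X$ is a critical point of the cost on $\U_\ell\cap\F$.

Let $\L_\ell$ be the space of matrices in $\L^{n\times r}$ whose last $r-\ell$ columns vanish. It contains $S$ and has the same dimension as $\U_\ell$. Suppose that $V\in\L_\ell$ and $SV^\top+VS^\top=O$. For $x\in\ker S^\top$ we get $SV^\top x=0$, and hence $V^\top x=0$. So $\range V\subset\range S$, and $V=O$ by Lemma~\ref{lem:fiber}(b). Thus $S'\mapsto S'S'^\top$ is a local diffeomorphism from $\L_\ell$ to $\U_\ell$ at $S$. In these coordinates, the Hessian of the cost on $\U_\ell\cap\F$ is the Hessian of the Lagrangian, $V\mapsto2\langle Z,VV^\top\rangle$, restricted to $\T(S)\cap\L_\ell$. It is positive semidefinite and nonsingular, so
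\begin{equation}\label{eq:pd}
\langle Z,VV^\top\rangle>0\qquad\text{for all }V\in\T(S)\cap\L_\ell,\ V\ne O .
\end{equation}

If $\ell=r$, this is SOSC. Let $\ell<r$. Lemma~\ref{lem:test}(b) gives $Z\succeq O$, so $(X,w)$ is strictly complementary. Every $H\in\S^n$ with $\range H\subset\range X$ equals $S(M+M^\top)S^\top$ for some $M\in\L^{r\times r}$ supported on the leading $\ell\times\ell$ block. If $\A(H)=0$, then $V:=SM$ lies in $\T(S)\cap\L_\ell$ and $ZV=O$. By \eqref{eq:pd}, $V=O$ and $H=O$. So $X$ is extreme, and it is the unique solution by \eqref{eq:unique}. Theorem~\ref{thm:sosc} now gives SOSC. The rest of (a) follows from Theorem~\ref{thm:strict}.

Finally, let $r\ge r_{m+1}$. By (a) and Theorem~\ref{thm:sosc}, each second-order stationary point is a factor of the unique solution. If a solution exists, the solution set is a closed face of $\F$ containing no line. It then contains an extreme point of $\F$, whose rank is at most $r_m\le r$. All triangular factors of this point are global optima, so they are second-order stationary by regularity. Lemma~\ref{lem:fiber}(a) counts them.
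\end{proof}

The regularity hypothesis is the triangular analogue of the one in \cite{BVB,WW}. It holds in the following cases; compare \cite{Ci} for generic regularity of \NS.

\begin{proposition}\label{prop:reg}
For every $r$, the model \TN{} is regular
\begin{itemize}
\item[\rm(a)] for every $\A$ and almost every $b$;
\item[\rm(b)] when the constraints fix the diagonal blocks of $X$ to be identity matrices, with one equation per entry on or above the diagonal. This includes the max-cut constraints $[X]_{jj}=1$.
\end{itemize}
\end{proposition}
\begin{proof}
Part (a) is Sard's theorem for $S\mapsto\A(SS^\top)$ on $\L^{n\times r}$. In (b), $Y=\A^*(y)$ is block diagonal. If $S$ is feasible and $\Pi(YS)=O$, then $YSS^\top$ is strictly upper triangular. Its diagonal blocks are those of $Y$, which are symmetric. Hence $Y=O$ and $y=0$.
\end{proof}

The motivation in \cite{YIFY} for seeking strict optima was fast convergence of the local sequential quadratic programming (SQP) method \cite[Algorithm~18.1]{NW}. This method converges locally quadratically under LICQ and SOSC \cite[Theorem~18.4]{NW}. The set of pairs $(b,C)$ for which regularity or a conclusion of Theorem~\ref{thm:main} fails is semialgebraic, so Fubini's theorem gives the following.

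\begin{corollary}
For every $\A$, every $r$ and almost every $(b,C)$, the conclusions of Theorem~\ref{thm:main} hold. Moreover, the SQP method for \TN{} converges quadratically to any second-order stationary pair when started sufficiently close to it.
\end{corollary}

\section{The triangular model with an arbitrary cost}
A structured cost may be exceptional in Theorem~\ref{thm:main}. We now keep all the data fixed and change only the basis. For a nonsingular $P\in\R^{n\times n}$, consider
\[
\TP\qquad\text{Minimize }\langle C,RR^\top\rangle\quad\text{subject to}\quad\A(RR^\top)=b,\ PR\in\L^{n\times r}.
\]
In the variable $S=PR$, this is \TN{} for the equivalent problem with data $P^{-\top}CP^{-1}$ and $P^{-\top}A_jP^{-1}$. If $u_1,\ldots,u_n$ are the rows of $P$, the last constraint reads $u_i^\top Re_j=0$ for $i<j$.

We impose these conditions one vector $u_i$ at a time. Obtaining transversality from a generic translate is a classical idea \cite{Kl}. Here we also need local optimality to be preserved, which transversality to the feasible set does not ensure (see Example~\ref{ex:maxcut}).

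\begin{lemma}\label{lem:step}
Let $d\ge1$ and $s\ge2$. Let orthogonal matrices $Q$ of order $s$ act on $z=(y,R)\in\R^N\times\R^{d\times s}$ by $zQ:=(y,RQ)$. Let $f$ and $g$ be invariant polynomial maps into $\R$ and $\R^m$, and put
\[
\M:=\{z\colon g(z)=0,\ g'(z)\text{ is onto}\}.
\]
For $u\in\R^d$, define the linear map $h(z):=R^\top u$ and the subspace $\W:=\{z\colon h(z)\in\R e_1\}$. Then, for almost every $u$, the following hold at every $z\in\M\cap\W$:
\begin{itemize}
\item[\rm(a)] the restriction of $g'(z)$ to $\W$ is onto;
\item[\rm(b)] if $z$ is a local minimum of $f$ on $\M\cap\W$, then it is a local minimum of $f$ on $\M$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Sigma$ be the set of critical points of $f$ on the manifold $\M$ that are not local minima. Apply Proposition~\ref{prop:wing} to each part of $\Sigma$ on which $\rank R$ is constant. Partition $\M\setminus\Sigma$ as well into finitely many manifolds on which $\rank R$ is constant. This covers $\M$ by finitely many manifolds $D$, independently of $u$. We write $T_zD$ for tangent spaces and $K:=\range R^\top\subset\R^s$.

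We claim that, for almost every $u$,
\begin{equation}\label{eq:onto}
z\in D,\ h(z)=0\quad\Longrightarrow\quad h(T_zD)=K .
\end{equation}
Let $\rank R=\ell$ on $D$. The case $\ell=0$ is trivial. Otherwise, $D$ is covered by finitely many open sets on each of which a fixed set of $\ell$ columns, forming a matrix $R_J$, is independent. There $R=R_J\Gamma(z)$ with $\Gamma$ smooth and $\range\Gamma(z)^\top=K$. The map $(z,u)\mapsto R_J^\top u$ is a submersion. By Proposition~\ref{prop:sard}(b), $0$ is a regular value of $z\mapsto R_J^\top u$ for almost every $u$. Differentiating $h(z)=\Gamma(z)^\top R_J^\top u$ at a zero gives \eqref{eq:onto}. Fix such a $u\ne0$.

(a) If $h(z)\ne0$, the vectors $(0,R\Omega)$ with $\Omega$ skew-symmetric lie in $T_z\M$, and $h$ maps them onto $h(z)^\perp=e_1^\perp$. Let $h(z)=0$. For $0\ne q\in K^\perp$, the reflection in $q^\perp$ fixes $z$ and reverses $(0,uq^\top)$. By invariance, $g'(z)$ annihilates this vector, and its image under $h$ is $\|u\|^2q$. Together with \eqref{eq:onto}, this gives
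\begin{equation}\label{eq:sub}
h(T_z\M)=\R^s\qquad\text{if }h(z)=0 .
\end{equation}
In both cases $T_z\M+\W$ is the whole space. Since $T_z\M=\ker g'(z)$, (a) follows.

(b) If $h(z)\ne0$, every point of $\M$ near $z$ is moved into $\W$ by a rotation near the identity, and the assertion follows from invariance. Assume that $h(z)=0$.

We first show that $z$ is critical on $\M$. For $Q$ near the identity, $zQ$ lies in $\M\cap\W$, is near $z$, and has the same value. So it is also a local minimum on $\M\cap\W$. Equivalently, $z$ is a local minimum on $\M\cap h^{-1}(\R Qe_1)$. By \eqref{eq:sub}, this set is a manifold near $z$ with tangent space $T_z\M\cap h^{-1}(\R Qe_1)$, on which $f'(z)$ must vanish. As $Q$ varies, these spaces span $T_z\M$. Hence $z$ is critical.

Suppose that $z$ is not a local minimum on $\M$. Then $z$ lies in some $D\subset\Sigma$, with a map $\gamma$ as in Proposition~\ref{prop:wing}. The function $f$ is constant on $D$, which is a connected manifold of critical points. By \eqref{eq:onto}, there is a smooth map $\sigma$ from a neighborhood of $0$ in $K$ to $D$ with $\sigma(0)=z$ and $h(\sigma(p))=p+o(\|p\|)$. For small $\delta>0$, define
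\[
z_\delta(p):=\gamma(\sigma(p),\delta^2)\in\M\qquad(p\in K,\ \|p\|\le\delta).
\]
This map is continuous in $p$, tends to $z$ uniformly as $\delta\downarrow0$, and satisfies $f(z_\delta(p))<f(z)$. Moreover,
\[
h(z_\delta(p))=p+\xi_\delta(p)+\eta_\delta(p),\qquad \xi_\delta(p)\in K,\quad\eta_\delta(p)\in K^\perp,
\]
where $\xi_\delta$ and $\eta_\delta$ are continuous and uniformly $o(\delta)$. Write $e_1=\alpha+\beta$ with $\alpha\in K$ and $\beta\in K^\perp$.

If $\beta=0$, take $p:=\delta e_1$. Then $h(z_\delta(p))=\delta e_1+o(\delta)$, so there are rotations $Q_\delta$ tending to the identity with $z_\delta(p)Q_\delta\in\W$.

If $\beta\ne0$, the continuous map
\[
p\longmapsto\frac{\|\eta_\delta(p)\|}{\|\beta\|}\,\alpha-\xi_\delta(p)
\]
sends the ball $\{p\in K\colon\|p\|\le\delta\}$ into itself for small $\delta$. By Brouwer's theorem it has a fixed point $p$. With $\lambda:=\|\eta_\delta(p)\|/\|\beta\|$, we have $h(z_\delta(p))=\lambda\alpha+\eta_\delta(p)$. Choose an orthogonal $Q_\delta$ that fixes $K$ pointwise and satisfies $Q_\delta^\top\eta_\delta(p)=\lambda\beta$. Then $zQ_\delta=z$ and $h(z_\delta(p)Q_\delta)=\lambda e_1$.

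In both cases, the points $z_\delta(p)Q_\delta\in\M\cap\W$ tend to $z$ and have smaller values than $z$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:basis}
Let $\A$, $b$, $C$ and $r$ be arbitrary. For almost every $(u_1,\ldots,u_{r-1})$, and every nonsingular $P$ with these first $r-1$ rows, the following hold at every feasible point $R$ of \TP.
\begin{itemize}
\item[\rm(a)] If \NS{} satisfies LICQ at $R$, then so does \TP. In this case, $R$ is a local optimum of \TP{} if and only if it is a local optimum of \NS.
\item[\rm(b)] $R$ is a strict local optimum of \TP{} if and only if $RR^\top$ is a strict local optimum of \LR.
\end{itemize}
\end{theorem}
\begin{proof}
(a) For $0\le j\le r-1$, let
\[
\W_j:=\{R\in\R^{n\times r}\colon u_i^\top Re_p=0\text{ for }i\le j,\ i<p\le r\}.
\]
Then $\W_0$ and $\W_{r-1}$ are the variable spaces of \NS{} and \TP. Fix $j\le r-2$ and $u_1,\ldots,u_j$, and put $H:=\{u_1,\ldots,u_j\}^\perp\ne\{0\}$. In $\W_j$, the last $s:=r-j$ columns range freely over $H$. Orthogonal transformations of these columns preserve $f(R):=\langle C,RR^\top\rangle$ and $g(R):=\A(RR^\top)-b$. So Lemma~\ref{lem:step} applies to $\W_j$, with the first $j$ columns as $y$ and $H$ in place of $\R^d$. If $u$ is the projection of $u_{j+1}$ onto $H$, the subspace $\W$ of the lemma is $\W_{j+1}$.

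The tuples $(u_1,\ldots,u_{j+1})$ for which the conclusion of the lemma fails form a semialgebraic set whose sections in $u_{j+1}$ are null. By Fubini's theorem, almost every $(u_1,\ldots,u_{r-1})$ is good for all $j$. For such a tuple, Lemma~\ref{lem:step}(a) carries LICQ at $R$ from $\W_0$ to each $\W_j$. Since LICQ is an open condition, the feasible set in $\W_j$ coincides with the corresponding $\M$ near $R$. Lemma~\ref{lem:step}(b) then carries local optimality back from $\W_{r-1}$ to $\W_0$. The converse implication is trivial.

(b) Each strict local optimum of \LR{} is the unique minimum within some ball with rational center and radius. So these optima form a countable semialgebraic set, which is finite. For each such $X$, with $k=\min\{\rank X,r-1\}$, the polynomial $\det(u_i^\top Xu_j)_{i,j\le k}$ is not identically zero. Hence all the matrices $PXP^\top$ are well placed for almost every tuple, and Theorem~\ref{thm:strict} applies.
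\end{proof}

\begin{corollary}\label{cor:transfer}
Suppose that \NS{} is regular and that all its local optima are global. Suppose also that \SDP{} has a unique solution $X^*$, of rank $\ell\le r$. Then, for almost every $P$, \TP{} has exactly $2^\ell$ local optima. All of them are strict and satisfy $RR^\top=X^*$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:basis}(a), the local optima are the feasible factors of $X^*$. They are strict by Theorem~\ref{thm:basis}(b). Theorem~\ref{thm:strict} and Lemma~\ref{lem:fiber}(a) give their number.
\end{proof}

\begin{remark}
Every result that excludes non-global local optima of a regular \NS{} thus passes to the triangular model with the same $r$. For example, Corollary~\ref{cor:transfer} applies to every max-cut instance with a unique solution when $r>n/2$, by \cite[Section~5]{BVB}. The basis requires no knowledge of the solution. With probability one, it suffices to add arbitrarily small Gaussian noise to the first $r-1$ rows of the identity matrix.
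\end{remark}

\section{Examples}
This section shows that the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:basis} cannot be dropped.

Consider first the rank bound. For the max-cut constraints and $r<r_{m+1}$, \NS{} has a non-global local optimum for a set of costs of positive measure \cite[Corollary~1 and Remark~2]{WW}. Rotating it into $\L^{n\times r}$ gives a non-global local optimum of \TN. So the bound in Theorem~\ref{thm:main}(b) is sharp.

\begin{example}[Regularity of the triangular model]\label{ex:two}
Let $n=r=m=2$, so that $r=r_{m+1}$. Take the constraints $[X]_{12}=0$ and $\tr X=1$, and any cost with $[C]_{11}<[C]_{22}$. The model \NS{} is regular. The unique solution $e_1e_1^\top$ has the block structure of Remark~\ref{rem:source}. Let $S=e_2e_1^\top$. A feasible triangular $S'$ near $S$ has $[S']_{11}[S']_{21}=0$, hence $[S']_{11}=0$ and $S'S'^\top=e_2e_2^\top$. Thus $S$ is a local optimum of \TN. It is not global, and it is not strict because its second row can be rotated. This contradicts Proposition~4 and Theorem~2(i) of \cite{YIFY}, on an open set of costs. It also shows that regularity of \NS{} does not suffice in Theorem~\ref{thm:main}.
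\end{example}

\begin{example}[Genericity of the cost or the basis]\label{ex:maxcut}
Take the max-cut constraints with $n=r=4$, so that both models are regular. In terms of the unit rows $s_1,\ldots,s_4$ of $S$, define the cost by
\[
\langle C,SS^\top\rangle=\|p\|^2+\|q\|^2+4\langle p,q\rangle,\qquad p:=s_1-s_2,\quad q:=s_3-s_4 .
\]
This is at least $(\|p\|-\|q\|)^2-2\|p\|\|q\|\ge-8$. The value $-8$ is attained only by $X=xx^\top$ with $x=(1,-1,-1,1)^\top$, which is well placed.

Now take $s_1=s_2=e_1$ and $s_3=s_4=e_2$, with value $0$. At nearby feasible triangular points, $p$ lies in $\spn\{e_1,e_2\}$ and is orthogonal to $s_1+s_2$. So $p$ is a multiple of a unit vector near $e_2$. The vector $q$ is orthogonal to $s_3+s_4$, which is near $2e_2$. Hence $|\langle p,q\rangle|\le\frac12\|p\|\|q\|$ in a neighborhood, and the cost is nonnegative there. This point is a non-global local optimum, and it is not strict by Theorem~\ref{thm:strict}. So ``almost every'' cannot be replaced by ``every'' in Theorem~\ref{thm:main} or Theorem~\ref{thm:basis}. By Corollary~\ref{cor:transfer}, almost every change of basis removes all such points.
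\end{example}

\begin{example}[LICQ in Theorem~\ref{thm:basis}(a)]
Let $n=4$ and $J=\left[\begin{smallmatrix}O&-I\\I&O\end{smallmatrix}\right]$. Impose $XJ=JX$ and $\tr X=2$. These are $m=7$ independent constraints, and we take $r=3=r_{m+1}$. The set $\F$ is the real form of the $2\times2$ Hermitian positive semidefinite matrices of trace one, which is a three-dimensional ball. Its interior points have rank four. Its boundary points are the orthogonal projectors onto the planes $\spn\{v,Jv\}$. Hence, for a cost that is not constant on $\F$, \LR{} has exactly one local optimum $X^*$.

Given any nonsingular $P$, exactly one boundary point $X_0$ satisfies $X_0u_1=0$. The matrix $PX_0P^\top$ has a triangular factor $S$ whose first row and first column vanish. Every nearby feasible $S'$ has rank two, and its last two columns are independent. This forces $[S']_{11}=0$, so $S'S'^\top=PX_0P^\top$. Thus $P^{-1}S$ is a non-strict local optimum of \TP. Unless $X^*u_1=0$, it is not a local optimum of \NS.
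\end{example}

\section{Conclusion}
We have determined when a point of the triangular model is a strict local optimum, and, for $r>\rank X$ or $r\ge r_{m+1}$, when it satisfies SOSC. For regular constraints and almost every cost, all second-order stationary points satisfy SOSC. They are globally optimal from the sharp rank $r_{m+1}$ on. For an arbitrary cost, a generic change of basis removes all local optima that the triangular restriction adds to a regular Burer--Monteiro model.

These results are qualitative. We have not obtained bounds for approximate second-order stationary points, which would be needed for a complexity analysis of the triangular model.

\end{document}
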